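# Low-temperature Variational Inference of overparameterized Bayesian Neural Networks: a law of the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Inference (VI) for a two-layer Bayesian neural network with $N$ neurons and $p$ observations has a nontrivial wide limit when the Kullback–Leibler (KL) term is weighted by $\tau p/N$. We ask whether the variational posterior concentrates as $\tau\to0$, and how fast. We consider sigmoid networks without hidden biases, and data generated by a finite network whose output weights have $\ell^1$ norm $A$. We prove that the KL divergence per neuron at the optimum is $A\sqrt{2D\log\log(1/\tau)}+o(1)$. For bounded inputs filling a ball around the origin of $\mathbb R^d$, $D=d$ for both mean-field VI and the exact posterior. For Gaussian inputs, $2D$ equals $3d$ for the former and $3d-1$ for the latter. The hidden weights concentrate only at a rate that is a power of $\log(1/\tau)$. With hidden biases and bounded inputs, they do not concentrate at all.

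## 1 Introduction

Bayesian neural networks (BNN) replace a point estimate of the weights by a posterior distribution. This distribution is usually approximated by maximizing the evidence lower bound (ELBO) over Gaussians with independent coordinates. In wide networks, the KL term of the ELBO can overwhelm the data, and the optimum falls back to the prior (Coker et al., 2022). For two-layer networks that average $N$ neurons, Huix et al. (2022) showed that weighting the KL term by $\eta=\tau p/N$ restores the balance. They identified the limit $\mathrm R_\tau$ of the objective, and Descours et al. (2023) obtained the limit of the training dynamics.

Huix et al. conclude that, at fixed $\tau$, additional observations do not make the variational posterior concentrate. In their experiments, however, small values of $\tau$ produce standard deviations close to zero. This suggests our question: *does the posterior concentrate when $\tau\to0$, and at what rate?* The question also concerns ordinary Bayesian inference, since $\eta=1$ means $\tau=N/p$.

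Existing results point to a KL cost of order $\log(1/\tau)$. At fixed width, the complexity term of the log-evidence is of order $\log p$ (Watanabe, 2009). For convex problems over measures, an entropy penalty of weight $\tau$ raises the optimal value by $O(\tau\log(1/\tau))$, and this is tight in general (Chizat, 2022). More recently, Vaintrob and Hänni (2026) related learnability on the Boolean cube to polynomial bounds on the KL cost per neuron. Shang et al. (2026) studied feature learning by entropy-regularized networks on a compact parameter space, and Zhang and Randrianarisoa (2026) computed the limits of tempered VI for linear networks. To our knowledge, sharp low-temperature asymptotics of $\mathrm R_\tau$, or of its analogue for the exact posterior, have not been obtained for sigmoid networks.

Our first contribution is to obtain them. If the data come from a finite sigmoid network and the inputs fill a neighborhood of the origin, the optimum $Q^\star$ satisfies

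$$N^{-1}\,\mathrm{KL}(Q^\star|P_0)=A\sqrt{2D\log\log(1/\tau)}+o(1), \tag{1}$$

where $P_0$ is the prior and $D$ is explicit. This holds at finite $N$ and $p$ (Theorem 5). It covers the exact posterior, and it covers untempered inference with $p=N^\gamma$, $1<\gamma<2$.

Our second contribution is to describe $Q^\star$ (Theorem 6). A fraction $A/\sqrt{2D\log\log(1/\tau)}$ of the neurons moves next to the true ones. For bounded inputs, their hidden weights have a spread of about $1/\log(1/\tau)$, far above the parametric scale $\sqrt\tau$.

Section 2 gives the setting and a case in which no concentration occurs. Section 3 proves (1), and Section 4 describes the weights.

**Notations.** We set
$$L=\log(1/\tau),\qquad \Lambda=\log L,\qquad \varepsilon=\Lambda^{-1/2}\log\Lambda .$$
Throughout, $\tau$ is small enough. The constants $c,C>0$ may change from line to line and do not depend on $\tau,N,p$. The centered closed ball of radius $r$ is $\mathsf B(r)$. For a signed measure $m$ on $\mathbb R^d$, $|m|$ is its variation and $\hat m(\omega)=\int e^{i\langle\omega,b\rangle}dm(b)$.

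## 2 The tempered ELBO and its limit

Let $(x_i,y_i)_{i\le p}$ be i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$. Denote by $\Pi$ the law of $x$ and by $\|\cdot\|_\Pi$ the norm of $L^2(\Pi)$. With $h(t)=e^t/(1+e^t)$ and $w_j=(a_j,b_j)\in\mathbb R\times\mathbb R^d$, the network is
$$f_{\bar w}(x)=\frac1N\sum_{j=1}^Na_jh(\langle b_j,x\rangle).$$
The prior is $P_0=(P_0^1)^{\otimes N}$, where $P_0^1=\mathcal N(0,I_{d+1})$. The loss $\ell(y,t)$ is either $(y-t)^2/2$ or, for $y\in\{0,1\}$, the cross-entropy $\log(1+e^t)-yt$. Up to a function of $y$, both have the form $\Psi(t)-yt$. For $\eta=\tau p/N$, set

$$\mathrm{ELBO}_\eta(Q)=-\sum_{i=1}^p\mathbb E_Q\,\ell(y_i,f_{\bar w}(x_i))-\eta\,\mathrm{KL}(Q|P_0). \tag{2}$$

We denote by $Q^\star$ a maximizer of (2) over a variational family, and distinguish two cases.

- In the *mean-field case*, the family consists of all Gaussians with diagonal covariance.
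- In the *correlated case*, the family contains all Gaussians under which the neurons are independent. It may consist of these only, of all Gaussians, or of all probability measures.

For the Gaussian families, a maximizer exists because the KL term has compact sublevel sets. Over all probability measures, the maximizer is the exact tempered posterior $P_\eta\propto e^{-\sum_i\ell(y_i,f_{\bar w}(x_i))/\eta}P_0$.

The limiting objective is a function of a probability measure $\nu$ on laws $q$ of a single neuron. Define
$$\mathcal K(\nu)=\int \mathrm{KL}(q|P_0^1)\,d\nu(q),\qquad \rho_\nu=\int q\,d\nu(q),\qquad m_\nu(V)=\int a\,1_V(b)\,d\rho_\nu .$$
Let $F_m(x)=\int h(\langle b,x\rangle)\,dm(b)$ and $f_\nu=F_{m_\nu}$. The functional of Huix et al. is

$$\mathrm R_\tau(\nu)=-\mathbb E\,\ell(y,f_\nu(x))-\tau\mathcal K(\nu). \tag{3}$$

We call $\nu$ *admissible* if $\mathcal K(\nu)<\infty$ and, in the mean-field case, $\nu$ is carried by diagonal Gaussians. The variational parameters are not restricted to a compact set.

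A law $Q$ with neuron marginals $Q_j$ defines $\nu_Q=N^{-1}\sum_j\delta_{Q_j}$, and $f_{\nu_Q}=\mathbb E_Qf_{\bar w}$. Since the prior is a product, $\mathrm{KL}(Q|P_0)\ge N\mathcal K(\nu_Q)$. By convexity, $\mathcal K(\nu)\ge \mathrm{KL}(\rho_\nu|P_0^1)$. We will often use the Donsker–Varadhan inequality

$$\int\Phi\,d\rho\le \mathrm{KL}(\rho|P)+\log\int e^\Phi dP. \tag{4}$$

With $\Phi=|w|^2/4$, it gives

$$\int|w|^2d\rho_\nu\le4\mathcal K(\nu)+2(d+1). \tag{5}$$

We also use the classical identity $h(t)=\frac12+\int_0^\infty\frac{\sin rt}{\sinh\pi r}dr$. When $|m|$ has a first moment, it yields

$$F_m(x)=\frac{\hat m(0)}2+\int_0^\infty\frac{\operatorname{Im}\hat m(rx)}{\sinh\pi r}\,dr. \tag{6}$$

**A1.** Let $m^*=\sum_{k=1}^Ka_k^*\delta_{b_k^*}$, where $K\ge1$, $a_k^*\ne0$ and the $2K$ points $\pm b_k^*$ are distinct. With $f^*=F_{m^*}$, the noise $\xi=y-\Psi'(f^*(x))$ satisfies $\mathbb E[\xi|x]=0$ and $\mathbb E\xi^2<\infty$. We set $A=\sum_k|a_k^*|$.

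**A2.** We have $\tau\to0$ and $\tau\min(N,\sqrt p)\ge\Lambda$.

Note that **A2** holds for $\eta=1$ and $p=N^\gamma$ with $1<\gamma<2$.

The answer to our question depends on the inputs. Hidden biases amount to fixing the last input coordinate to one. The next result shows that with biases, or with normalized inputs, no set of vanishing prior mass carries a positive share of the output weights.

**Proposition 1.** *Assume **A1** and **A2**. Assume that $\Pi$ is carried by the unit sphere, or by a bounded subset of the hyperplane where the last coordinate is one. Then, in both cases, $\mathrm{KL}(Q^\star|P_0)=O_P(N)$. Moreover, uniformly over Borel sets $V$ with $\delta=P_0^1(b\in V)\in(0,1)$,*
$$\int|a|1_V(b)\,d\rho_{\nu_{Q^\star}}=O_P\big(\log(1/\delta)^{-1/2}\big).$$

The proof is in Appendix B. We now turn to inputs that fill a neighborhood of the origin.

## 3 Identifying the low-temperature behavior of the ELBO

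**A3.** There exist $\beta\ge0$ and $c_0,C_0>0$ such that, for all large $t$,
$$\Pi(|x|>C_0t^\beta)\le e^{-t}\qquad\text{and}\qquad \Pi\ge e^{-t}\,\mathrm{Leb}\ \text{ on }\mathsf B(c_0t^\beta).$$
In the mean-field case with $\beta>0$, we also assume that no $b_k^*$ lies on a coordinate axis, so that $d\ge2$.

Bounded inputs with a density bounded below near the origin correspond to $\beta=0$. Gaussian inputs correspond to $\beta=1/2$. Set

$$D=\begin{cases}d+d\beta&\text{in the mean-field case,}\\ d+(d-1)\beta&\text{in the correlated case,}\end{cases}\qquad\qquad\lambda_0=\sqrt{2D\Lambda}. \tag{7}$$

The proofs follow a simple mechanism. Because the sigmoid is analytic, an accuracy $\tau$ on the function only requires locating a hidden weight in a set of volume about $L^{-D}$. This costs $D\Lambda$ per neuron. If a fraction $A/\lambda$ of the neurons does so with output weights $\pm\lambda$, the total cost is $(A/\lambda)(\lambda^2/2+D\Lambda)$. Its minimum over $\lambda$ is $A\lambda_0$.

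We begin with the upper bound. Correcting a Gaussian smoothing by a small signed kernel is a familiar device in Bayesian nonparametrics (Kruijer et al., 2010). Here the correction must also be cheap enough to preserve the constant.

**Proposition 2.** *Assume **A1** and **A3**. There is an admissible $\nu$, carried by Gaussian laws, such that $\|f_\nu-f^*\|_\Pi^2\le C\tau^2$ and $\mathcal K(\nu)\le A\lambda_0+C\varepsilon$.*

*Proof.* We first smooth each $b_k^*$ along its own direction. In the correlated case, let $s_1=1/(L\Lambda)$, and let $\kappa_k$ be the image under $t\mapsto(1+t)b_k^*$ of the measure $\kappa$ of Lemma 7. In the mean-field case, let $s_1=0$ and $\kappa_k=0$. Set
$$m_1=\sum_ka_k^*\big[\mathcal N(b_k^*,s_1^2b_k^*b_k^{*\top})+\kappa_k\big].$$
By Lemma 7, $\sup_x|F_{m_1}(x)-f^*(x)|\le C\tau$.

We then smooth in all directions. Let $s_2=L^{-1-\beta}/\Lambda$, $\mathsf g=\mathcal N(0,s_2^2I)$ and $R=C_0(2L)^\beta L$. Fix an even $\chi\in C_c^\infty(\mathbb R^d,[0,1])$ equal to one on $\mathsf B(1)$. Define a real function $v$ by
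$$\hat v(\omega)=\chi(\omega/R)\big(e^{s_2^2|\omega|^2/2}-1\big).$$
The function $\hat v(R\,\cdot)$ is supported in a fixed ball, and each of its derivatives is $O(R^2s_2^2)=O(\Lambda^{-2})$. Hence $\int(1+|b|^2)|v(b)|\,db\le C\Lambda^{-2}$.

Put $m_2=m_1*(\delta_0+v)*\mathsf g$. Then $\hat m_2-\hat m_1$ is bounded by $C$ and vanishes on $\mathsf B(R)$. For $|x|\le C_0(2L)^\beta$, (6) gives
$$|F_{m_2}(x)-F_{m_1}(x)|\le C\int_L^\infty\frac{dr}{\sinh\pi r}\le C\tau .$$
The other inputs have probability at most $\tau^2$, and the difference is bounded there. Thus $\|F_{m_2}-f^*\|_\Pi^2\le C\tau^2$.

With $\Sigma_k=s_1^2b_k^*b_k^{*\top}+s_2^2I$ and $\varrho=\sum_ka_k^*\kappa_k+m_1*v$, we have
$$m_2=\sum_ka_k^*\,\mathcal N(b_k^*,\Sigma_k)+\varrho*\mathsf g,\qquad\int(1+|\mu|^2)\,d|\varrho|(\mu)\le C/\Lambda .$$
Let $\nu$ assign:

- mass $|a_k^*|/\lambda_0$ to $\mathcal N(\operatorname{sign}(a_k^*)\lambda_0,1)\otimes\mathcal N(b_k^*,\Sigma_k)$;
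- mass $d|\varrho|(\mu)/\lambda_0$ to $\mathcal N(\pm\lambda_0,1)\otimes\mathcal N(\mu,s_2^2I)$, with the sign of $\varrho$ at $\mu$;
- the remaining mass, which is positive, to $P_0^1$.

Then $m_\nu=m_2$. In both cases, $-\frac12\log\det\Sigma_k\le D\Lambda+d\log\Lambda+C$. So the laws of the first kind have KL at most $\lambda_0^2+C\log\Lambda$. Those of the second kind have KL at most $C(\Lambda+|\mu|^2)$. Integrating against $\nu$ completes the proof. ∎

For the lower bound, let $e_k=b_k^*/|b_k^*|$ and define
$$H_k=L^{-1}e_ke_k^\top+L^{-1-\beta}(I-e_ke_k^\top),\qquad E_k=b_k^*+H_k\mathsf B(\Lambda^3),\qquad U=\bigcup_k\big(E_k\cup(-E_k)\big).$$
The main step is Lemma 8 in Appendix A. It shows that an accurate network of moderate KL must put output weight nearly $A$ on $U$, whatever cancellations occur elsewhere.

**Proposition 3.** *Assume **A1** and **A3**. Let $\nu$ be admissible, with $\mathcal K(\nu)\le\Lambda^{2/3}$ and $\|f_\nu-f^*\|_\Pi^2\le\sqrt\tau$. Then $\mathcal K(\nu)\ge A\lambda_0-C\varepsilon$.*

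*Proof.* Define $\lambda>0$ by $\lambda^2/2=D\Lambda-9d\log\Lambda$, so that $\lambda=\lambda_0-O(\varepsilon)$. Let $\varphi(a)=\lambda|a|+(|a|-\lambda)^2/4$. Completing the square gives

$$\mathbb E_{a\sim\mathcal N(0,1)}\,e^{\varphi(a)}\le3e^{\lambda^2/2}=3L^D\Lambda^{-9d}. \tag{8}$$

*Correlated case.* Here $\det H_k=L^{-D}$, so $\mathrm{Leb}(U)\le C\Lambda^{3d}L^{-D}$. Let $t\ge1$, and let $V\subset U$ satisfy $\mathrm{Leb}(V)\le\Lambda^{-t}L^{-D}$. The set $V$ may be empty and is needed only in Section 4. Take $\Phi=\varphi(a)1_U(b)+t\log\Lambda\,1_V(b)$. By (8), $\int e^\Phi dP_0^1\le1+1/\Lambda$. Hence (4) gives

$$\mathcal K(\nu)\ge\lambda I_1+I_2/4+t\log\Lambda\;\rho_\nu(b\in V)-1/\Lambda, \tag{9}$$

where $I_1=\int|a|1_U(b)\,d\rho_\nu$ and $I_2=\int(|a|-\lambda)^21_U(b)\,d\rho_\nu$. Lemma 8 gives $I_1\ge A-C/\Lambda$, and the claim follows.

*Mean-field case.* Let $J=\{q:q(b\in U)\ge\Lambda^{-4}\}$. Take $q\in J$, with hidden standard deviations $\sigma_1,\dots,\sigma_d$. One of the sets $\pm E_k$ has probability at least $\Lambda^{-4}/(2K)$ under $q$.

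For each $i$, there is a unit vector $u$, independent of $\tau$, with $u_i\neq0$ and $|H_ku|=L^{-1-\beta}$. If $\beta=0$, take the $i$-th basis vector. Otherwise, take its normalized projection on $e_k^\perp$, which exists by **A3**.

The Gaussian variable $\langle u,b\rangle$ has standard deviation at least $|u_i|\sigma_i$. It lies in an interval of length $2\Lambda^3L^{-1-\beta}$ with probability at least $c\Lambda^{-4}$. Therefore $\sigma_i\le\bar\sigma:=\Lambda^8L^{-1-\beta}$. With $S(q)=\sum_i\log(\bar\sigma/\sigma_i)\ge0$, the KL of the hidden weights is at least
$$\sum_i\log(1/\sigma_i)-d/2=D\Lambda-8d\log\Lambda-d/2+S(q).$$
By (4) and (8), the KL of the output weight is at least $\mathbb E_q\varphi(a)-\lambda^2/2-\log3$. Adding the two bounds gives $\mathrm{KL}(q|P_0^1)\ge\mathbb E_q\varphi(a)+S(q)$. Thus

$$\mathcal K(\nu)\ge\lambda I_1'+I_2'/4+\int_JS\,d\nu+\int_{J^c}\mathrm{KL}(q|P_0^1)\,d\nu, \tag{10}$$

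where $I_1'=\int_J\mathbb E_q|a|\,d\nu$ and $I_2'=\int_J\mathbb E_q(|a|-\lambda)^2d\nu$. By Cauchy–Schwarz and (5),
$$\int_{J^c}\mathbb E_q\big[|a|1_U(b)\big]d\nu\le\Lambda^{-2}\Big(\int a^2d\rho_\nu\Big)^{1/2}\le1/\Lambda .$$
Lemma 8 then gives $I_1'\ge A-C/\Lambda$, and the claim follows. ∎

**Theorem 4.** *Assume **A1** and **A3**. As $\tau\to0$, the supremum of (3) over admissible $\nu$ is*
$$\sup_\nu\mathrm R_\tau(\nu)=-\mathbb E\,\ell(y,f^*(x))-\tau\Big[A\sqrt{2D\log\log(1/\tau)}+O(\varepsilon)\Big].$$

*Proof.* Let $B(t,t')=\Psi(t)-\Psi(t')-\Psi'(t')(t-t')$. Since $e^{-|t|}/4\le\Psi''(t)\le1$,

$$0\le B(t,t')\le\frac{(t-t')^2}2,\qquad\text{and}\qquad B(t,t')\ge\frac{(t-t')^2}{8L}\ \text{ if }|t|,|t'|\le\Lambda. \tag{11}$$

By **A1**, $-\mathrm R_\tau(\nu)-\mathbb E\,\ell(y,f^*(x))=\int B(f_\nu,f^*)\,d\Pi+\tau\mathcal K(\nu)$. For the measure of Proposition 2, this is at most $\tau(A\lambda_0+C\varepsilon)$. Any $\nu$ that does at least as well has $\mathcal K(\nu)\le C\sqrt\Lambda$, so $|f_\nu|\le\Lambda$ by (5). By (11), it satisfies $\|f_\nu-f^*\|_\Pi^2\le CL\tau\sqrt\Lambda\le\sqrt\tau$. Proposition 3 concludes the proof. ∎

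We now return to finite $N$ and $p$. The passage from $\nu$ to $N$ neurons uses the random sampling argument of Huix et al.

**Theorem 5.** *Assume **A1**–**A3**. Then*
$$\frac{\mathrm{KL}(Q^\star|P_0)}N=A\sqrt{2D\log\log(1/\tau)}+O_P(\varepsilon),$$
$$\mathrm{ELBO}_\eta(Q^\star)=-\sum_{i=1}^p\ell(y_i,f^*(x_i))-\tau p\Big[A\sqrt{2D\log\log(1/\tau)}+O_P(\varepsilon)\Big].$$

*Proof.* Write $h_b=h(\langle b,\cdot\rangle)$ and
$$Z=\sup_b\Big|\frac1p\sum_i\xi_ih_b(x_i)\Big|+\sup_{b,b'}\Big|\frac1p\sum_ih_b(x_i)h_{b'}(x_i)-\int h_bh_{b'}\,d\Pi\Big| .$$
Each $h_b=\int_0^11\{h_b>s\}\,ds$ is an average of indicators of half-spaces. Half-spaces and their pairwise intersections form VC classes. For a VC-subgraph class with square-integrable envelope, the expected uniform deviation of empirical means is $O(p^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Using the envelopes $|\xi|$ and $1$, we get $\mathbb EZ\le C/\sqrt p$.

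Fix $\delta>0$ and let constants depend on it. By **A2**, we may work on an event of probability at least $1-\delta$ on which $Z+1/N\le C\tau/\Lambda$. Define
$$\begin{aligned}\mathcal J(Q)&=-\frac1p\Big[\mathrm{ELBO}_\eta(Q)+\sum_i\ell(y_i,f^*(x_i))\Big]\\&=\frac1p\sum_i\mathbb E_QB\big(f_{\bar w}(x_i),f^*(x_i)\big)-\frac1p\sum_i\xi_i(f_{\nu_Q}-f^*)(x_i)+\frac\tau N\mathrm{KL}(Q|P_0).\end{aligned}$$
For any $\nu$, the mass $M=|m_\nu-m^*|(\mathbb R^d)$ satisfies $M^2\le C(1+\mathcal K(\nu))$ by (5). The empirical mean of $\xi(f_\nu-f^*)$ is at most $MZ$ in absolute value. The empirical mean of $(f_\nu-f^*)^2$ is within $M^2Z$ of $\|f_\nu-f^*\|_\Pi^2$.

Let $\nu$ be admissible and carried by Gaussians. Draw $q_1,\dots,q_N$ independently from $\nu$. Their product belongs to the variational family. After averaging over the draw, the neurons are i.i.d. with law $\rho_\nu$. So $f_{\bar w}(x)$ has mean $f_\nu(x)$ and variance at most $N^{-1}\int a^2d\rho_\nu$. By (11) and the optimality of $Q^\star$,

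$$\mathcal J(Q^\star)\le\tfrac12\|f_\nu-f^*\|_\Pi^2+\tau\mathcal K(\nu)+C\tau(1+\mathcal K(\nu))/\Lambda. \tag{12}$$

Conversely, let $\nu^\star=\nu_{Q^\star}$ and $\mathsf k=\mathrm{KL}(Q^\star|P_0)/N\ge\mathcal K(\nu^\star)$. Jensen's inequality gives

$$\mathcal J(Q^\star)\ge\frac1p\sum_iB\big(f_{\nu^\star}(x_i),f^*(x_i)\big)+\tau\mathsf k-C\tau(1+\mathsf k)/\Lambda. \tag{13}$$

Proposition 2 and (12) give $\mathcal J(Q^\star)\le\tau(A\lambda_0+C\varepsilon)$. By (13), $\mathsf k\le A\lambda_0+C\varepsilon$, and the first term on the right of (13) is at most $C\tau\sqrt\Lambda$. By (5), (11) and the bound on $Z$, it follows that $\|f_{\nu^\star}-f^*\|_\Pi^2\le\sqrt\tau$. Proposition 3 now gives $\mathsf k\ge\mathcal K(\nu^\star)\ge A\lambda_0-C\varepsilon$. Inserting this in (13) gives the lower bound on $\mathcal J(Q^\star)$. ∎

For $\eta=1$ and the family of all probability measures, the second formula gives the asymptotics of the log-evidence.

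The theorem also measures the error of VI, because $\mathcal J(Q)-\mathcal J(P_\eta)=\tau\,\mathrm{KL}(Q|P_\eta)/N$. For $\beta=0$, the mean-field optimum satisfies $\mathrm{KL}(Q^\star|P_\eta)=o_P(N)$. For Gaussian inputs, it satisfies
$$N^{-1}\mathrm{KL}(Q^\star|P_\eta)=A\big(\sqrt{3d}-\sqrt{3d-1}\big)\sqrt{\log\log(1/\tau)}+o_P(1).$$
A full covariance matrix within each neuron reduces this gap to $o_P(1)$.

## 4 Concentration of the weights

The terms discarded from (9) and (10) must be small at the optimum, and this determines its shape. Let $\rho^\star=\rho_{\nu^\star}$ be the law of a uniformly chosen neuron under $Q^\star$.

**Theorem 6.** *Assume **A1**–**A3**.*

*(i) In the mean-field case, there is a set $J$ of $(A+o_P(1))N/\lambda_0$ neurons whose hidden means are within $C\Lambda^{10}/L$ of the points $\pm b_k^*$. Their output weights $a_j$ and hidden standard deviations $\sigma_{j,i}$ satisfy*
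$$\frac1{|J|}\sum_{j\in J}\Big[\mathbb E_{Q^\star}(|a_j|-\lambda_0)^2+\sum_{i=1}^d\big|\log(L^{1+\beta}\sigma_{j,i})\big|\Big]=O_P(\log\Lambda).$$
*The other neurons satisfy $N^{-1}\sum_{j\notin J}\mathrm{KL}(Q_j^\star|P_0^1)=O_P(\varepsilon)$.*

*(ii) In the correlated case, $\rho^\star(b\in U)=(A+o_P(1))/\lambda_0$ and $\mathbb E_{\rho^\star}[(|a|-\lambda_0)^2\mid b\in U]=O_P(\log\Lambda)$. Moreover, uniformly over $t\ge1$ and Borel sets $V\subset U$ with $\mathrm{Leb}(V)\le\Lambda^{-t}L^{-D}$,*
$$\rho^\star(b\in V\mid b\in U)=O_P(1/t).$$

*Proof.* We work on the event of the previous proof. There, Proposition 3 applies to $\nu^\star$ and $\mathcal K(\nu^\star)\le A\lambda+C\varepsilon$.

For (i), take $J=\{j:Q_j^\star(b\in U)\ge\Lambda^{-4}\}$. Since $I_1'\ge A-C/\Lambda$, (10) shows that $I_1'=A+o(1)$ and that its last three terms are $O(\varepsilon)$. This gives the bound for the neurons outside $J$. Next,
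$$\big|I_1'-\lambda|J|/N\big|\le\sqrt{I_2'}=o(1),$$
which gives the size of $J$. The averaged bound follows from $\varepsilon N/|J|=O(\log\Lambda)$ and
$$|\log(L^{1+\beta}\sigma_{j,i})|\le8\log\Lambda+\log(\bar\sigma/\sigma_{j,i}).$$
Finally, Chebyshev's inequality places the hidden mean of each $j\in J$ within $2\sqrt d\,\Lambda^2\bar\sigma$ of $U$.

For (ii), (9) gives in the same way $I_1=A+o(1)$, $I_2=O(\varepsilon)$ and $\rho^\star(b\in V)\le C/(t\sqrt\Lambda)$. The inequality $|I_1-\lambda\rho^\star(b\in U)|\le\sqrt{I_2}$ gives the first claim. Dividing by $\rho^\star(b\in U)$ gives the other two. ∎

A typical active mean-field neuron therefore has hidden standard deviations $(\log(1/\tau))^{-1-\beta+o(1)}$. By (ii), the exact posterior fills the ellipsoids $\pm E_k$ up to powers of $\Lambda$, so the slow rate is not caused by the variational approximation. Part (i) is a form of the overpruning observed by Trippe and Turner (2018). For $\beta=0$, the exact posterior uses asymptotically the same fraction of its neurons.

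## 5 Conclusion

For sigmoid networks whose inputs fill a neighborhood of the origin, lowering the temperature does concentrate the hidden weights, at a rate that is a power of $\log(1/\tau)$. The KL cost per neuron follows the law (1), and its constant quantifies the loss due to the mean-field restriction. With hidden biases and bounded inputs, this cost stays bounded. The absence of concentration noted by Huix et al. at fixed $\tau$ then persists as $\tau\to0$ under **A2**.

These results concern global optima, a fixed input dimension and a well-specified finite teacher. Since $\log\log(1/\tau)$ grows very slowly, the constants should not be read as numerical predictions at practical temperatures.

## References

- Chizat, L. (2022). Convergence rates of gradient methods for convex optimization in the space of measures. *Open J. Math. Optim.* arXiv:2105.08368.
- Coker, B., Bruinsma, W., Burt, D., Pan, W., and Doshi-Velez, F. (2022). Wide mean-field Bayesian neural networks ignore the data. *AISTATS*.
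- Descours, A., Huix, T., Guillin, A., Michel, M., Moulines, E., and Nectoux, B. (2023). Law of large numbers for Bayesian two-layer neural network trained with variational inference. *COLT*.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10.
- Huix, T., Majewski, S., Durmus, A., Moulines, E., and Korba, A. (2022). Variational inference of overparameterized Bayesian neural networks: a theoretical and empirical study. arXiv:2207.03859.
- Kruijer, W., Rousseau, J., and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4.
- Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41.
- Shang, Z., Wakayama, T., Lecué, G., and Suzuki, T. (2026). The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429.
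- Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60.
- Trippe, B. and Turner, R. (2018). Overpruning in variational Bayesian neural networks. arXiv:1801.06230.
- Vaintrob, D. and Hänni, K. (2026). Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- Zhang, I. and Randrianarisoa, T. (2026). The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132.

## A Technical results

**Lemma 7.** *Let $Y\sim\mathcal N(0,s_1^2)$ with $s_1=1/(L\Lambda)$. There is a signed measure $\kappa$ on $[-1/2,1/2]$, of total variation at most $C/\Lambda$, such that*
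$$\sup_{z\in\mathbb R}\Big|h(z)-\mathbb E\,h((1+Y)z)-\int h((1+t)z)\,d\kappa(t)\Big|\le C\tau .$$

*Proof.* Let $Y'=Y1\{|Y|\le1/4\}$, so that $\mathbb P(Y'\ne Y)\le\tau$. Let $n=\lceil3L\rceil$, and equip the polynomials of degree at most $n$ with the supremum norm on $[-1/2,1/2]$. Bernstein's inequality gives $|P'|\le Cn\|P\|$ on $[-1/4,1/4]$. Hence the linear form $P\mapsto P(0)-\mathbb EP(Y')$ has norm at most $Cns_1\le C/\Lambda$. By the Hahn–Banach and Riesz theorems, it is represented by a measure $\kappa$ of the same norm.

The poles of $h$ are the odd multiples of $i\pi$, and $h$ is bounded on $\{|\operatorname{Re}\zeta|\ge1\}$. So $h$ is bounded on $\{|\operatorname{Im}\zeta|\le3|\operatorname{Re}\zeta|\}$. Consequently, $t\mapsto h((1+t)z)$ is holomorphic and bounded on the disc $|t|\le3/4$, uniformly in $z\in\mathbb R$. On $[-1/2,1/2]$, it differs from its Taylor polynomial of degree $n$ by at most $C(2/3)^n\le C\tau$. Applying the definition of $\kappa$ to this polynomial concludes the proof. ∎

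The next lemma is a quantitative identifiability statement. Fefferman (1994) used the poles of the sigmoid to identify finite networks. The three-lines theorem is the standard tool for the stability of analytic continuation (Trefethen, 2020). Logarithmic rates also appear in the recovery of mixing measures (Nguyen, 2013).

**Lemma 8.** *Assume **A1** and **A3**. If $\mathcal K(\nu)\le\Lambda^{2/3}$ and $\|f_\nu-f^*\|_\Pi^2\le\sqrt\tau$, then $\int|a|1_U(b)\,d\rho_\nu\ge A-C/\Lambda$.*

*Proof.* Let $m=m_\nu-m^*$, and define $\tilde m(V)=m(V)-m(-V)$. By (5), $\int(1+|b|)\,d|m|\le\Lambda$.

*Step 1: a uniform bound.* Let $R_0=c_0(L/4)^\beta$. By **A3** with $t=L/4$, $\int_{\mathsf B(R_0)}F_m^2\,dx\le\tau^{1/4}$. The function $F_m$ is $\Lambda$-Lipschitz and bounded by $\Lambda$. If $|F_m|=\Lambda\delta$ at some point of $\mathsf B(R_0)$, this integral is therefore at least $c\delta^{d+2}$. Thus $|F_m|\le e^{-cL}$ on $\mathsf B(R_0)$. Set
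$$T(x)=F_m(x)-F_m(-x)=\int\tanh(\langle b,x\rangle/2)\,dm(b).$$
On $\mathsf B(R_0)$, we have $|T(x)|\le\min(2e^{-cL},\Lambda|x|/2)\le(\Lambda|x|e^{-cL})^{1/2}$.

*Step 2: from the sigmoid to a Cauchy transform.* Let $\psi(z)=4z/(z^2+\pi^2)$. The partial fraction expansion of $\tanh$ reads $\tanh(z/2)=\sum_{n\text{ odd}}n^{-1}\psi(z/n)$. With $\mu_{\mathrm M}$ the Möbius function, inversion gives
$$\psi(z)=\sum_{n\text{ odd}}\frac{\mu_{\mathrm M}(n)}n\tanh\frac z{2n},\qquad z\in\mathbb R .$$
The double series involved converges absolutely because $|\psi(z)|\le|z|$.

For a unit vector $u$ and $\operatorname{Re}z>0$, set
$$G_u(z)=\int\frac{d\tilde m(b)}{z+i\langle u,b\rangle},\qquad\text{so that}\qquad|G_u(z)|\le\frac{2\Lambda}{\operatorname{Re}z}.$$
For real $s\ge s_0:=\pi/R_0$,
$$G_u(s)=-\frac{i\pi}{2s}\int\psi\Big(\frac{\pi\langle u,b\rangle}s\Big)dm(b)=-\frac{i\pi}{2s}\sum_{n\text{ odd}}\frac{\mu_{\mathrm M}(n)}nT\Big(\frac{\pi u}{ns}\Big).$$
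Since $\sum n^{-3/2}<\infty$ and $1/s_0\le CL^\beta$, Step 1 gives $|G_u(s)|\le e^{-cL}$ for all $s\ge s_0$, with a smaller $c$.

*Step 3: analytic continuation.* Fix $k$, a point $b\in E_k$ and a constant $C_1\ge1$ to be chosen. Put $r=r(u)=C_1\Lambda|H_ku|$. On the strip $0\le\operatorname{Re}\zeta\le\pi/2$, the function $\zeta\mapsto G_u(r/4+s_0\sin\zeta)$ is holomorphic and bounded by $8\Lambda/r$. On the line $\operatorname{Re}\zeta=\pi/2$, we have $\sin\zeta\in[1,\infty)$, so it is bounded by $e^{-cL}$. Hadamard's three-lines theorem gives
$$|G_u(r/4+s_0\sin\zeta)|\le(8\Lambda/r)\,e^{-cL\operatorname{Re}\zeta}.$$

Let $z$ lie in the closed disc with center $r-i\langle u,b\rangle$ and radius $r/2$. The image of the strip under the sine contains the right half-plane, so $z=r/4+s_0\sin\zeta$ for some $\zeta$ in the strip. We have $\operatorname{Re}\sin\zeta=\sin(\operatorname{Re}\zeta)\cosh(\operatorname{Im}\zeta)$ and $\cosh(\operatorname{Im}\zeta)\le1+|\sin\zeta|$. Hence
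$$\operatorname{Re}\zeta\ge\frac{r/4}{s_0+2r+|\langle u,b\rangle|}.$$
Now $L|H_ku|\ge\max(L^{-\beta},|\langle u,e_k\rangle|)$ and $|\langle u,b\rangle|\le|\langle u,b_k^*\rangle|+\Lambda^3|H_ku|$. So the denominator is at most $CL|H_ku|$, where $C$ does not depend on $C_1$ once $C_1\Lambda\le L$. Thus $\operatorname{Re}\zeta\ge cC_1\Lambda/L$, and $|G_u|\le(8\Lambda/r)L^{-cC_1}$ on the disc. Since $r\ge L^{-1-\beta}$, Cauchy's estimate gives, for $C_1$ large enough,

$$\big|G_u^{(d-1)}\big(r(u)-i\langle u,b\rangle\big)\big|\le C\Lambda L^{d(1+\beta)-cC_1}\le1/L. \tag{14}$$

*Step 4: localization.* Let $X$ have characteristic function $e^{-|\omega|}$. Its density is proportional to $(1+|v|^2)^{-(d+1)/2}$, so $\mathbb P(|X|>t)\le C/t$. Let $\mathsf p_k$ be the density of $C_1\Lambda H_kX$. Fourier inversion in polar coordinates gives
$$\mathsf p_k(v)=\frac{(d-1)!}{(2\pi)^d}\int_{\mathbb S^{d-1}}\frac{du}{(r(u)-i\langle u,v\rangle)^d}.$$
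Therefore
$$(\mathsf p_k*\tilde m)(b)=\frac{(-1)^{d-1}}{(2\pi)^d}\int_{\mathbb S^{d-1}}G_u^{(d-1)}\big(r(u)-i\langle u,b\rangle\big)\,du,$$
and (14) shows that $|\mathsf p_k*\tilde m|\le C/L$ on $E_k$.

Let $E_k'=b_k^*+H_k\mathsf B(\Lambda^3/2)$ and $g(b)=\mathbb P(b+C_1\Lambda H_kX\in E_k')$. Then $0\le g\le1$, $g(b_k^*)\ge1-C\Lambda^{-2}$, and $g\le C\Lambda^{-2}$ outside $E_k$. Moreover,
$$\int[g(b)-g(-b)]\,dm(b)=\int_{E_k'}\mathsf p_k*\tilde m=O(1/L).$$
The $2K$ ellipsoids $\pm E_k$ are disjoint, so the contribution of $m^*$ to the left-hand side has absolute value $|a_k^*|+O(\Lambda^{-2})$. The contribution of $m_\nu$ is at most $|m_\nu|(E_k\cup(-E_k))+C/\Lambda$ in absolute value. Summing over $k$ gives $|m_\nu|(U)\ge A-C/\Lambda$. Finally, $|m_\nu|(U)\le\int|a|1_U(b)\,d\rho_\nu$. ∎

## B Proof of Proposition 1

We represent $f^*$ exactly with neurons of unit variance. Let $n(\omega)=|\omega|$ for the sphere and $n(\omega)=|\omega_d|$ for the hyperplane. Choose $\theta\in C_c^\infty((1,2))$ with $\int\theta(r)/\sinh(\pi r)\,dr=1$. Choose an even $\chi\in C_c^\infty(\mathbb R^d)$ equal to one at the origin and on the support of $\Pi$.

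The function $f^o=f^*-f^*(0)$ is odd. Hence
$$\phi(\omega)=\theta(n(\omega))\,(\chi f^o)\big(\omega/n(\omega)\big),$$
extended by zero where $n(\omega)=0$, is odd, smooth and compactly supported. There is therefore a real Schwartz function $v$ with
$$\hat v(\omega)=e^{|\omega|^2/2}\big[2f^*(0)\chi(\omega)+i\phi(\omega)\big].$$
For $x$ in the support of $\Pi$ and $r>0$, we have $\phi(rx)=\theta(r)f^o(x)$. By (6), $F_{v*\mathcal N(0,I)}=f^*$ on this support.

Let $M=1+\int|v|$. Let $\nu$ assign mass $|v(\mu)|\,d\mu/M$ to $\mathcal N(M\operatorname{sign}v(\mu),1)\otimes\mathcal N(\mu,I)$, and the remaining mass to $P_0^1$. Then $m_\nu=v*\mathcal N(0,I)$, and $\mathcal K(\nu)$ is finite and independent of $\tau$. Inequalities (12) and (13) use only **A1** and **A2**. They give $\mathsf k=\mathrm{KL}(Q^\star|P_0)/N=O_P(1)$.

For the second claim, apply (4) with $\Phi=\sqrt{2\log(1/\delta)}\,|a|1_V(b)$. Since $\int e^\Phi dP_0^1\le3$, we obtain
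$$\int|a|1_V(b)\,d\rho_{\nu_{Q^\star}}\le\frac{\mathsf k+\log3}{\sqrt{2\log(1/\delta)}},$$
which completes the proof. ∎
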